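\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the limit theorem for the trace of a product of independent Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsukuda and Matsuura proved that the trace of a product of four independent Wishart matrices is asymptotically normal when the dimension grows faster than the degrees of freedom.
This paper gives a short elementary proof.
Given all factors but one, the trace is a sum of iid variables, and its conditional variance is found by removing the other factors one at a time.
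The proof works under weaker assumptions, covers any fixed number $k\ge3$ of factors, and yields a rate of convergence.
\end{abstract}

\textbf{keywords}: central limit theorem; common principal components; conditioning; high dimension; Wishart distribution.\par
\textbf{MSC2020 subject classifications}: primary 60F05; secondary 60B20, 62H15.

\section{Introduction}\label{sec:1}

This paper derives the limit theorem of Tsukuda and Matsuura \cite[Theorem 2.2]{TM}, on the trace of a product of four independent Wishart matrices, from the normal approximation for sums of iid variables.

A scatter matrix is singular when the dimension $p$ exceeds the sample size, so high-dimensional tests about covariance matrices often rely on traces; see, e.g., Li and Chen~\cite{LC}.
Tsukuda and Matsuura established their theorem in order to test the common principal components (CPC) hypothesis of Flury~\cite{Fl} in this situation.
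Their proof, the only one known to us, applies the martingale central limit theorem with one increment for each observation.
It uses an exact seventeen-term formula for the variance, and evaluations of mixed moments with up to twelve Wishart factors.

Traces of products of Wishart matrices have also been studied through combinatorial expansions of all moments, by Mingo and Nica~\cite{MN} in the complex case and by Bryc~\cite{Br} and Redelmeier~\cite{Re} in the real case.
Their limit theorems use the scaling suited to degrees of freedom proportional to $p$, under which the fluctuations considered here vanish.

We condition on all factors but the last.
The trace is then a sum of iid quadratic forms with uniformly bounded kurtosis, so the main task is to show that its conditional variance converges.
This variance has two terms.
One is negligible because a Wishart factor has small rank.
The other is a nested trace, and removing one Wishart matrix from it changes it by a deterministic factor, up to a small error.
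We measure that error in $L^1$ rather than in $L^2$.
As a result, the other Wishart matrices enter only through their second moments, and the mixed moments of higher order are never needed.

Some ingredients are borrowed.
Our decomposition of the trace is the martingale decomposition of \cite{TM} with the increments grouped by sample, and the calculations there show that only the last group contributes.
The standard Gaussian moment identities and the kurtosis bound below are also used in \cite{TM}; we prove them again.
The counting of covariances in Proposition~\ref{prop:one} is the usual one for $U$-statistics (Hoeffding~\cite{Ho}).
Integrating out one factor at a time is a familiar device for products of Gaussian matrices; see, e.g., Li and Woodruff~\cite{LW}.

Section~\ref{sec:2} states the theorem and reduces it to two lemmas.
Section~\ref{sec:3}, which the proof does not use, records the consequence for the CPC test.
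Section~\ref{sec:4} collects the moment estimates, and Section~\ref{sec:5} deduces the two lemmas from them.

\section{Limit theorem}\label{sec:2}

\subsection{Problem setting and assumption}

Fix an integer $k\ge3$.
Let $T_j\sim W_p(n_j,\Sigma_j)$ $(j=1,\dots,k)$ be independent Wishart matrices with positive definite $\Sigma_j$, and put $\Sigma_{k+1}=\Sigma_1$.
All limits are taken as $p\to\infty$ with
\begin{equation}\label{ar}
n_j\to\infty,\qquad n_j/p\to0\qquad(j=1,\dots,k).
\end{equation}
Equivalently, $\eta=\max_j(1/n_j+n_j/p)^{1/2}$ tends to zero.
Write $A'$ for the transpose of $A$, and set
\[
\tau(A)=\frac{\tr(A)}{p},\qquad S_j=\frac{T_j}{\sqrt{n_jp}},\qquad M=\tr(S_1S_2\cdots S_k).
\]
A \emph{word of length $l$} is a product of $l$ matrices from $\Sigma_1,\dots,\Sigma_k$, with repetitions allowed.

\begin{ass}\label{ass}
Every word $W$ of length between $2$ and $2k$ satisfies $\tau(W)=O(1)$, and
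\[
s_p^2:=\prod_{j=1}^k\tau(\Sigma_j\Sigma_{j+1})\to\sigma^2\in(0,\infty).
\]
\end{ass}

\subsection{Main result}

\begin{thm}\label{mthm}
If \eqref{ar} and Assumption~\ref{ass} hold, then
\[ M-\E[M]\Rightarrow N(0,\sigma^2). \]
\end{thm}

Theorem 2.2 of \cite{TM} is contained in the case $k=4$.
Indeed, with the indices named $a,b,c,d$,
\[
M=\frac{\tr(T_aT_bT_cT_d)}{p^2\sqrt{n_an_bn_cn_d}}
\]
is the statistic of \cite{TM}.
It is assumed there that $n_j\asymp p^\delta$ with $0<\delta<1$, and that $\tau(W)$ converges for all words of length $2$ to $16$, with $\tau(\Sigma_i\Sigma_j)\to\sigma_{ij}>0$.
These conditions imply \eqref{ar} and Assumption~\ref{ass} with $\sigma^2=\sigma_{ab}\sigma_{bc}\sigma_{cd}\sigma_{ad}$.

\begin{proof}
Let $\F$ be the $\sigma$-field generated by $S_1,\dots,S_{k-1}$, and put
\[
A=S_1\cdots S_{k-1},\qquad \mu=\E[M|\F]-\E[M],\qquad v=\V[M|\F].
\]
Define $Z=(M-\E[M|\F])/\sqrt v$ on $\{v>0\}$.
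On $\{v=0\}$ the numerator vanishes almost surely, and there we let $Z$ be an independent standard normal variable.
Thus
\begin{equation}\label{dec}
M-\E[M]=\mu+\sqrt v\,Z .
\end{equation}
Given $\F$, the variable $M=\tr(AS_k)$ is a sum of $n_k$ iid quadratic forms.
Proposition~\ref{prop:one}(i) gives
\begin{equation}\label{cv}
v=\tau(A\Sigma_kA'\Sigma_k)+\tau(A\Sigma_kA\Sigma_k)
\end{equation}
and, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{be}
\sup_t\bigl|\Prob(Z\le t\,|\,\F)-\Phi(t)\bigr|\le12/\sqrt{n_k}.
\end{equation}
Taking expectations shows that $Z\Rightarrow N(0,1)$.
The other two variables in \eqref{dec} are handled by the following lemmas, proved in Section~\ref{sec:5}.

\begin{lem}\label{lem:mean}
Under the hypotheses of the theorem, $\E[\mu^2]=O(\eta^2)$.
\end{lem}

\begin{lem}\label{lem:var}
Under the hypotheses of the theorem, $\E|v-s_p^2|=O(\eta)$.
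\end{lem}

Hence $\mu\to0$ and $v\to\sigma^2$ in probability, and Slutsky's theorem applied to \eqref{dec} finishes the proof.
\end{proof}

\begin{rem}
The lemmas also give $\V[M]=\E[\mu^2]+\E[v]\to\sigma^2$, which contains Proposition~2.1 of \cite{TM}, and the rate
\[
\sup_t\bigl|\Prob(M-\E[M]\le t)-\Phi(t/s_p)\bigr|=O(\eta).
\]
To see the latter, note that $\Prob(v<s_p^2/2)=O(\eta)$ by Markov's inequality.
On the half-plane $v\ge s_p^2/2$, the gradient of $(\mu,v)\mapsto\Phi((t-\mu)/\sqrt v)$ is bounded uniformly in $t$ and $p$.
There, by \eqref{be}, the conditional distribution function of $M-\E[M]$ is within $O(n_k^{-1/2}+|\mu|+|v-s_p^2|)$ of $\Phi(t/s_p)$.
Now take expectations.
\end{rem}

\section{Consequence for testing common principal components}\label{sec:3}

Two covariance matrices $\Sigma_x,\Sigma_y$ satisfy the CPC hypothesis when they commute, that is, when the nonnegative number $\theta=\tau(\Sigma_x^2\Sigma_y^2)-\tau((\Sigma_x\Sigma_y)^2)$ is zero.
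Splitting each of two independent normal samples into four equal parts gives independent scatter matrices $T_{xi}\sim W_p(m,\Sigma_x)$ and $T_{yi}\sim W_p(n,\Sigma_y)$ $(i=1,\dots,4)$.
The test of \cite{TM} rejects for large studentized values of
\[
D=\frac{\tr(T_{x1}T_{x2}T_{y1}T_{y2})-\tr(T_{x3}T_{y3}T_{x4}T_{y4})}{mnp^2}.
\]
The next statement extends Proposition~3.1 of \cite{TM}; in particular, $m$ and $n$ may have different orders.

\begin{cor}
Let $m,n\to\infty$ with $m,n=o(p)$.
Suppose that $\tau(W)=O(1)$ for all words in $\Sigma_x,\Sigma_y$ of length $2$ to $8$, and that $\tau(\Sigma_i\Sigma_j)\to\sigma_{ij}>0$ for $i,j\in\{x,y\}$.
Then
\[ D-mn\theta/p\Rightarrow N(0,\sigma_{xx}\sigma_{yy}\sigma_{xy}^2+\sigma_{xy}^4). \]
\end{cor}

\begin{proof}
We have $\E[D]=mn\theta/p$, the two traces are independent, and Theorem~\ref{mthm} applies to each.
\end{proof}

\section{Preliminary results}\label{sec:4}

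\subsection{Results for forms in standard normal vectors}

\begin{lem}\label{lem:g}
Let $x,y\sim N_p(0,I_p)$ be independent, let $A$ be a $p\times p$ matrix, and let $H$ be symmetric nonnegative definite.
\begin{itemize}
\item[(i)] The form $x'Ax$ has mean $\tr(A)$ and variance $\tr(AA')+\tr(A^2)\le2\tr(AA')$.
Its fourth central moment is at most $15$ times its squared variance.
\item[(ii)] $\E[(x'Ay)^2]=\tr(AA')$ and $\E[(x'Hx)xx']=\tr(H)I_p+2H$.
\item[(iii)] $\E[(x'Hx)^4]\le105\{\tr(H)\}^4$ and $\E[(x'Hy)^4]\le9\{\tr(H^2)\}^2$.
\end{itemize}
\end{lem}

\begin{proof}
For iid centered variables $\zeta_r$ and real numbers $\lambda_r$,
\begin{equation}\label{four}
\E\Bigl[\Bigl(\sum_r\lambda_r\zeta_r\Bigr)^4\Bigr]
=\E[\zeta_1^4]\sum_r\lambda_r^4+3(\E[\zeta_1^2])^2\sum_{r\ne s}\lambda_r^2\lambda_s^2 .
\end{equation}
By orthogonal invariance, $x'Ax-\tr(A)$ is distributed as $\sum_r\lambda_r(x_r^2-1)$, where the $\lambda_r$ are the eigenvalues of $(A+A')/2$.
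The second and fourth moments of $x_r^2-1$ are $2$ and $60$.
So the variance is $2\sum_r\lambda_r^2=\tr(AA')+\tr(A^2)$, and (i) follows from \eqref{four} and $\tr(A^2)\le\tr(AA')$.
For the rest we may take $H=\mathrm{diag}(h_1,\dots,h_p)$.
Then (ii) is immediate in coordinates.
In (iii), apply Minkowski's inequality to $\sum_rh_rx_r^2$, using $\E[x_r^8]=105$, and apply \eqref{four} to $\sum_rh_rx_ry_r$, using $\E[(x_ry_r)^4]=9$.
\end{proof}

\subsection{Results for Wishart matrices}

We use the classical Berry--Esseen inequality \cite[Section XVI.5]{Fe}: if $\xi_1,\dots,\xi_n$ are iid with mean $0$ and variance $1$, then the distribution function of $n^{-1/2}\sum_i\xi_i$ is everywhere within $3\E|\xi_1|^3/\sqrt n$ of $\Phi$.

\begin{prop}\label{prop:one}
Let $T\sim W_p(n,\Sigma)$ with $\Sigma$ positive definite, and let $S=T/\sqrt{np}$.
Let $A,H,K$ be nonrandom $p\times p$ matrices, with $H$ and $K$ symmetric nonnegative definite.
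\begin{itemize}
\item[(i)] $\V[\tr(AS)]=\tau(A\Sigma A'\Sigma)+\tau(A\Sigma A\Sigma)\le2\tau(A\Sigma A'\Sigma)$.
If this variance is positive, the distribution function of the standardized $\tr(AS)$ is everywhere within $12/\sqrt n$ of $\Phi$.
\item[(ii)] $\displaystyle \E[SHS]=\tau(H\Sigma)\Sigma+\frac{n+1}{p}\,\Sigma H\Sigma$.
\item[(iii)] $\displaystyle \V[\tau(SHSK)]\le210\Bigl(\frac1n+\frac np\Bigr)\{\tau(H\Sigma)\}^2\,\tau(K\Sigma K\Sigma)$.
\item[(iv)] $\displaystyle \E|\tau(SASA)|\le\frac{n+1+\rank(A)}{p}\,\tau(A\Sigma A'\Sigma)$.
\end{itemize}
\end{prop}

\begin{proof}
Replace $S$ by $\Sigma^{-1/2}S\Sigma^{-1/2}$ and each $X\in\{A,H,K\}$ by $\Sigma^{1/2}X\Sigma^{1/2}$.
This reduces all four claims to the case $\Sigma=I_p$, where $T=\sum_{i=1}^nz_iz_i'$ with iid $z_i\sim N_p(0,I_p)$.

(i) We have $\tr(AS)=(np)^{-1/2}\sum_iz_i'Az_i$.
Lemma~\ref{lem:g}(i) gives the variance, and shows that a standardized summand $\xi$ has $\E|\xi|^3\le(\E[\xi^2]\E[\xi^4])^{1/2}\le\sqrt{15}<4$.
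Apply the Berry--Esseen inequality.

(ii) In $THT=\sum_{i,j}z_iz_i'Hz_jz_j'$, the terms with $i=j$ have mean $\tr(H)I_p+2H$ and the others have mean $H$.
Hence $\E[THT]=n\tr(H)I_p+n(n+1)H$.

(iii) Write $np^2\tau(SHSK)=\sum_{i,j}Y_{ij}$ with $Y_{ij}=(z_i'Hz_j)(z_j'Kz_i)$, and put $c=\{\tr(H)\}^2\tr(K^2)$.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:g}(iii),
\[
\E[Y_{ii}^2]\le105\{\tr(H)\}^2\{\tr(K)\}^2\le105pc,\qquad
\E[Y_{ij}^2]\le9\tr(H^2)\tr(K^2)\le9c\quad(i\ne j).
\]
The $n$ diagonal terms are independent.
Each off-diagonal term shares an index with at most $4n$ off-diagonal terms and is independent of the rest.
Therefore
\[
\V\Bigl[\sum_{i,j}Y_{ij}\Bigr]\le2\V\Bigl[\sum_iY_{ii}\Bigr]+2\V\Bigl[\sum_{i\ne j}Y_{ij}\Bigr]\le(210np+72n^3)c .
\]
Divide by $n^2p^4$ and use $c=p^3\{\tau(H)\}^2\tau(K^2)$.

(iv) We have $np^2|\tau(SASA)|=|\sum_{i,j}(z_i'Az_j)(z_j'Az_i)|\le\sum_{i,j}(z_i'Az_j)^2$.
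By Lemma~\ref{lem:g}(i) and (ii), the last sum has mean at most $n\{\tr(A)\}^2+n(n+1)\tr(AA')$.
Finally, if $\Pi$ is the orthogonal projection onto the range of $A$, then $\{\tr(A)\}^2=\{\tr(\Pi A)\}^2\le\rank(A)\tr(AA')$ by the Cauchy--Schwarz inequality.
\end{proof}

When these estimates are applied conditionally, the random traces that need to be bounded all have the following form.

\begin{prop}\label{prop:b}
Suppose \eqref{ar} and Assumption~\ref{ass}.
Let $B$ be a product of $l$ matrices from $S_1,\dots,S_k,\Sigma_1,\dots,\Sigma_k$, where $0\le l\le k-1$ and no $S_h$ occurs twice.
Then, for all $i,j$, the nonnegative variable $\tau(B\Sigma_iB'\Sigma_j)$ has mean $O(1)$.
\end{prop}

\begin{proof}
By Assumption~\ref{ass}, it is enough to show that $\E[B\Sigma_iB']$ is a linear combination, with bounded coefficients, of at most $2^l$ symmetric nonnegative definite words of length between $1$ and $2l+1$.
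This is clear for $l=0$, where $B=I_p$.
For $l\ge1$ write $B=XC$, where $X$ is the first factor.
By independence, $\E[B\Sigma_iB']=\E[X\,\E[C\Sigma_iC']\,X]$.
For each word $W$ in $\E[C\Sigma_iC']$, Proposition~\ref{prop:one}(ii) gives
\[
\E[XWX]=\begin{cases}\Sigma_hW\Sigma_h&\text{if }X=\Sigma_h,\\
\tau(W\Sigma_h)\Sigma_h+\frac{n_h+1}{p}\Sigma_hW\Sigma_h&\text{if }X=S_h.\end{cases}
\]
The coefficients are bounded, so the claim follows by induction on $l$.
\end{proof}

\section{Proofs for Section~\ref{sec:2}}\label{sec:5}

\subsection{Proof of Lemma~\ref{lem:mean}}

We have $\E[S_j]=\epsilon_j\Sigma_j$ with $\epsilon_j=\sqrt{n_j/p}\le\eta$.
Replacing $S_{k-1},\dots,S_1$ in $\E[M|\F]$ by their means, one after another, gives the telescoping sum
\[
\mu=\sum_{j=1}^{k-1}\epsilon_{j+1}\cdots\epsilon_k\,\tr\bigl(B_j(S_j-\E[S_j])\bigr),\qquad
B_j=\Sigma_{j+1}\cdots\Sigma_kS_1\cdots S_{j-1}.
\]
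The matrix $B_j$ has $k-1$ factors and is independent of $S_j$.
By Propositions~\ref{prop:one}(i) and~\ref{prop:b}, the $j$th trace has second moment at most $2\E[\tau(B_j\Sigma_jB_j'\Sigma_j)]=O(1)$.
Its coefficient is $O(\eta)$, so $\E[\mu^2]=O(\eta^2)$.
\qed

\subsection{Proof of Lemma~\ref{lem:var}}

The second term of \eqref{cv} equals $\tau(S_1BS_1B)$ with $B=S_2\cdots S_{k-1}\Sigma_k$.
This matrix is independent of $S_1$.
Since $k\ge3$, it contains the factor $S_2$, so its rank is at most $n_2$.
Propositions~\ref{prop:one}(iv) and~\ref{prop:b} give
\begin{equation}\label{second}
\E|\tau(A\Sigma_kA\Sigma_k)|\le\frac{n_1+1+n_2}{p}\,\E[\tau(B\Sigma_1B'\Sigma_1)]=O(\eta^2).
\end{equation}

For the first term, define
\[
H_j=S_j\cdots S_1\Sigma_kS_1\cdots S_j,\qquad Q_j=\tau(H_j\Sigma_{j+1})\qquad(j=0,\dots,k-1).
\]
Each $H_j$ is nonnegative definite, $Q_0=\tau(\Sigma_k\Sigma_1)$, and $Q_{k-1}$ is the first term of \eqref{cv}.
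For $j\ge1$, condition on $S_1,\dots,S_{j-1}$ and apply Proposition~\ref{prop:one}(ii) and (iii) to $Q_j=\tau(S_jH_{j-1}S_j\Sigma_{j+1})$.
Its conditional mean is
\[
\tau(\Sigma_j\Sigma_{j+1})\,Q_{j-1}+\frac{n_j+1}{p}R_j,\qquad R_j=\tau(\Sigma_jH_{j-1}\Sigma_j\Sigma_{j+1}),
\]
and its conditional standard deviation is at most $c_0\eta\,Q_{j-1}$ for a constant $c_0$, because $\tau((\Sigma_{j+1}\Sigma_j)^2)=O(1)$.
The variables $Q_{j-1}$ and $R_j$ are nonnegative with bounded means, by Proposition~\ref{prop:b} applied to $S_{j-1}\cdots S_1$ and $\Sigma_jS_{j-1}\cdots S_1$.
Hence
\[
\E\bigl|Q_j-\tau(\Sigma_j\Sigma_{j+1})Q_{j-1}\bigr|\le c_0\eta\,\E[Q_{j-1}]+\frac{n_j+1}{p}\E[R_j]=O(\eta).
\]
The factors $\tau(\Sigma_j\Sigma_{j+1})$ are bounded, so combining these estimates for $j=1,\dots,k-1$ yields $\E|Q_{k-1}-s_p^2|=O(\eta)$.
Together with \eqref{second}, this proves the lemma.
\qed

\end{document}
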